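\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\FG}{\mathcal{FG}}
\newcommand{\RB}{\mathcal{RB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Rank-based universal portfolios in large equity markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A universal portfolio can match, in the long run, the growth rate of the best functionally generated portfolio chosen in hindsight. We determine how the time needed depends on the number $n$ of stocks. In markets with idiosyncratic noise, the minimax time is $\exp(\Theta(n\log n))$ for all functionally generated portfolios and $\exp(n^{1/4+o(1)})$ for the rank-based ones. No smoothness of the generating function and no stationarity are assumed. This settles how far rank symmetry reduces the curse of dimensionality, a question raised by Wong. If turnover is also bounded, noise is unnecessary and the time is polynomial in $n$, with an exponent whose order we identify. The rank-based upper bounds are attained by Cover's portfolio with a single initial distribution, and also by a polynomial time algorithm.
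\end{abstract}

\maketitle

\section{Introduction}
An investor who trusts no model of stock returns can still aim to do nearly as well as the best member of a family of strategies, chosen after the fact. For many families this goal is reached as the horizon tends to infinity. An equity market, however, has thousands of stocks, and a limit theorem for a fixed number $n$ of stocks does not say whether the wait is polynomial or exponential in $n$. This paper answers that question for the main families of stochastic portfolio theory.

\subsection{Stochastic portfolio theory}
Let $X_i(t)>0$ be the capitalization of stock $i$ at time $t=0,1,\ldots$, and let $\mu_i(t)=X_i(t)/\sum_jX_j(t)$ be its market weight. The vector $\mu(t)$ lies in the open unit simplex $\Delta_n$, and we take $n\ge3$. A \emph{strategy} chooses $\pi(t)\in\overline\Delta_n$ as a Borel function of $\mu(0),\ldots,\mu(t)$. Its value relative to the market is
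\[
V_\pi(T)=\prod_{t=0}^{T-1}\pi(t)\cdot\frac{\mu(t+1)}{\mu(t)} .
\]
The dot is the inner product, and all other operations on vectors are componentwise. A \emph{portfolio map} $\pi:\Delta_n\to\overline\Delta_n$ invests according to $\pi(t)=\pi(\mu(t))$.

The central portfolios of Fernholz's theory \cite{F02} are the functionally generated ones. As in \cite{PW16,W15}, a map $\pi$ is \emph{generated} by a concave function $\Phi:\Delta_n\to(0,\infty)$ if
\begin{equation}\label{eq:fg}
\pi(p)\cdot\frac qp\ \ge\ \frac{\Phi(q)}{\Phi(p)},\qquad p,q\in\Delta_n .
\end{equation}
Let $\FG$ be the family of these maps. Empirically it is the ranked market weights that are stable over time. Applications therefore favor the subfamily $\RB\subset\FG$ of \emph{rank-based} portfolios, whose generating functions are symmetric in the coordinates. It contains the equal-, entropy- and diversity-weighted portfolios, as well as discontinuous maps such as small-stock indices.

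\subsection{Universal portfolio theory}
For a family $\Theta$ put $V^*_\Theta(T)=\sup_{\pi\in\Theta}V_\pi(T)$. Cover \cite{C91} competed with this benchmark by spreading the initial wealth over $\Theta$ according to a distribution $\nu_0$. The resulting portfolio and its value are
\begin{equation}\label{eq:cover}
\widehat\pi(t)=\frac{\int\pi(\mu(t))V_\pi(t)\,d\nu_0(\pi)}{\int V_\pi(t)\,d\nu_0(\pi)},
\qquad \widehat V(T)=\int V_\pi(T)\,d\nu_0(\pi).
\end{equation}
For constant-weighted portfolios and bounded returns, dimension is harmless: $O(\epsilon^{-2}\log n)$ periods suffice to come within $\epsilon$ of the best growth rate \cite{HSSW98}.

Wong \cite{W15} proved that Cover's portfolio over $\FG$ attains the best asymptotic growth rate when the empirical law of $(\mu(t),\mu(t+1))$ has an absolutely continuous limit. In \cite[Problem 5.1]{W15} he asked for a computable version with a quantitative bound. He suggested that restricting to $\RB$, which shrinks the domain by the factor $n!$, might ease the curse of dimensionality.

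Later work treats Lipschitz portfolio maps and the num\'eraire portfolio \cite{CSW19}, rough paths \cite{ACLP23}, and continuous side information \cite{BRK23}. Campbell and Wong \cite{CW22} avoid the curse by optimizing over the subfamily $\log\Phi(p)=\frac1n\sum_i\ell(p_i)$, which is indexed by a function of one variable. General bounds for Lipschitz classes, such as \cite{HM07}, give horizons exponential in the dimension. To our knowledge, the dependence on $n$ for the full family $\RB$ was unknown.

\subsection{Summary of main results}
We use two assumptions.

\begin{assumption}\label{as:bound}
For all $i$ and $t$ we have $M^{-1}\le\mu_i(t+1)/\mu_i(t)\le M$ and $\mu_i(t)\ge e^{-D}$.
\end{assumption}

The first condition is the standing assumption of \cite{W15}. The second forces $D\ge\log n$. Pareto capital distributions correspond to $D=A\log n$ with $A$ constant.

\begin{assumption}[Idiosyncratic noise]\label{as:noise}
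The market is random. For each $t$ there is a $\sigma$-field $\mathcal G_t\supset\sigma(\mu(s):s<t)$, conditionally on which $\log X_1(t),\ldots,\log X_n(t)$ are independent and have densities with Fisher information at most $J$, where $J\ge1$.
\end{assumption}

The Fisher information of a density $f$ with $\sqrt f\in H^1(\mathbb R)$ is $4\|(\sqrt f)'\|_2^2$. Thus an adversary may choose drifts, common factors and jumps in view of the entire past, after which each stock receives a small shock of its own. This is a quantitative substitute for absolute continuity. No stationarity is required.

\begin{definition}
The \emph{learning time} $\tau_\epsilon(\Theta)$ is the least $T_0$ such that
\[
\inf_{\text{strategies}}\ \sup_{\text{markets}}\ \frac1T\,\E\log\frac{V^*_\Theta(T)}{V(T)}\le\epsilon
\qquad\text{for all }T\ge T_0,
\]
where the markets satisfy Assumptions \ref{as:bound} and \ref{as:noise}. (Expectations of suprema may be read as outer expectations.) We write $\tau^{\rm path}_\epsilon(\Theta)$ when the supremum is instead over all deterministic paths satisfying Assumption \ref{as:bound}.
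\end{definition}

Our main result is that rank symmetry lowers the effective dimension from $n$ to $n^{1/4}$, and no further.

\begin{theorem}\label{thm:main}
Fix $M>1$ and $A>1$, and let $D=A\log n$. There are $J_0,\epsilon_0>0$, depending only on $M$, with the following property. For fixed $J\ge J_0$ and $0<\epsilon\le\epsilon_0$ there are $c,C>0$ such that, for all large $n$,
\begin{align}
c\,n\log n&\le\log\tau_\epsilon(\FG)\le C\,n\log n,\label{eq:mainFG}\\
c\,n^{1/4}&\le\log\tau_\epsilon(\RB)\le C\,n^{1/4}(\log n)^{11/2}.\label{eq:mainRB}
\end{align}
The lower bounds hold already in a market whose weight vectors are i.i.d.\ in time with a known density.
\end{theorem}

That market almost surely satisfies the hypotheses of Wong's universality theorem, so the lower bounds also limit the speed of convergence in that theorem. The upper bound in \eqref{eq:mainRB} comes from a finite-horizon estimate.

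\begin{theorem}\label{thm:upper}
There is an initial distribution $\nu_0$ on $\RB$, depending only on $n$, such that under Assumptions \ref{as:bound} and \ref{as:noise} Cover's portfolio satisfies
\begin{equation}\label{eq:upper}
\frac1T\,\E\log\frac{V^*_{\RB}(T)}{\widehat V(T)}\le CM^2\left(\frac{(nJ)^{1/4}D^{11/2}}{\log T}\right)^{1/6},\qquad T\ge2,
\end{equation}
with $C$ an absolute constant. The same bound holds for an explicit strategy which is given $M$, $D$ and $T$ and uses $O(n\log n+nt)$ elementary operations at time $t$.
\end{theorem}

The remaining difficulty is due to portfolios that trade heavily after small price moves. For $L\ge1$, let $\RB_L$ consist of the maps in $\RB$ with \emph{bounded turnover}:
\[
\|\pi(p)-\pi(q)\|_1\le L\|\log p-\log q\|_\infty,\qquad p,q\in(0,\infty)^n,
\]
where $\pi(p)$ means $\pi(p/\sum_ip_i)$. For example, the diversity-weighted portfolio $\pi_i\propto p_i^s$ with $-L\le s\le1$ belongs to $\RB_L$ for every $n$.

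\begin{theorem}\label{thm:lip}
\textup{(i)} On every path satisfying Assumption \ref{as:bound}, both strategies of Theorem \ref{thm:upper} satisfy
\[
\frac1T\log\frac{V^*_{\RB_L}(T)}{V(T)}\le CM^2\frac{\sqrt L\,D}{\log T},\qquad T\ge 2 .
\]
\textup{(ii)} Fix $M,A>1$ and let $D=A\log n$. There are $L_0,\epsilon_0,c,C>0$, depending only on $M$ and $A$, such that for $L\ge L_0$, $0<\epsilon\le\epsilon_0$ and $n\ge n_0(M,A,L,\epsilon)$,
\[
n^{c\sqrt L/\epsilon}\le\tau^{\rm path}_\epsilon(\RB_L)\le n^{C\sqrt L/\epsilon}.
\]
\end{theorem}

The exponent $1/4$ arises from two square roots. A rank-based portfolio may switch abruptly when a broad index crosses a threshold, and noise moves such an index only by about $n^{-1/2}$. The generating function must therefore be known to accuracy $\delta\approx n^{-1/2}$. It is a function of the Lorenz curve of the market, and a convex curve is described to accuracy $\delta$ by about $\delta^{-1/2}$ parameters.

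Section \ref{sec:lorenz} carries out this count, and Section \ref{sec:path} turns it into pathwise regret bounds. The two main steps follow. Section \ref{sec:noise} shows that accuracy $n^{-1/2}$, up to logarithms, determines the whole vector of portfolio weights. Section \ref{sec:lower} shows that about $n^{1/4}$ small stocks can be used to position the threshold separately on each date. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

\section{Rank-based portfolios and Lorenz curves}\label{sec:lorenz}
We extend generating functions to $(0,\infty)^n$ by homogeneity of degree one, and portfolio maps by homogeneity of degree zero. Then \eqref{eq:fg} holds on the whole orthant and implies
\begin{equation}\label{eq:lipPhi}
|\log\Phi(p)-\log\Phi(q)|\le\|\log p-\log q\|_\infty .
\end{equation}
Every positive concave function generates a Borel portfolio map \cite[Lemma 4.1]{W15}. We call $\Phi$ \emph{normalized} if $\Phi(\frac1n,\ldots,\frac1n)=1$. In that case $|\log\Phi|\le D$ on
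\[
K_D=\{p\in\Delta_n:\min_ip_i\ge e^{-D}\}.
\]

\subsection{Small-stock indices}
Let $S_k(p)$ be the sum of the $k$ smallest coordinates of $p$. The convex sequence $k\mapsto S_k(p)$ is the \emph{Lorenz curve} of $p$. Put
\[
\rho(p,q)=\max_k|\log S_k(p)-\log S_k(q)| .
\]
Let $\iota_k(p)$ be the capitalization-weighted portfolio of the $k$ smallest stocks, with ties broken by label. Then
\begin{equation}\label{eq:index}
\iota_k(p)\cdot\frac qp\ge\frac{S_k(q)}{S_k(p)} .
\end{equation}
We say that $w\in\overline\Delta_n$ is \emph{ordered at $p$} if $p_i<p_j$ implies $w_i/p_i\ge w_j/p_j$. Convex combinations of the $\iota_k(p)$ are ordered at $p$. The next lemma is a form of Schur concavity; for its first assertion see also \cite[Proposition 3.4.2]{F02}.

\begin{lemma}\label{lem:schur}
Let $\pi$ be generated by a symmetric $\Phi$, and let $p\in\Delta_n$. Then $\pi(p)$ is ordered at $p$, and there is $\lambda\in\overline\Delta_n$ such that
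\begin{equation}\label{eq:schur}
\frac{\Phi(q)}{\Phi(p)}\le\sum_k\lambda_k\frac{S_k(q)}{S_k(p)},\qquad q\in(0,\infty)^n .
\end{equation}
In particular $|\log\Phi(p)-\log\Phi(q)|\le\rho(p,q)$.
\end{lemma}

\begin{proof}
Let $a_i=\pi_i(p)/p_i$. If $q$ is $p$ with coordinates $i$ and $j$ exchanged, \eqref{eq:fg} gives $(a_i-a_j)(p_j-p_i)\ge0$. So $\pi(p)$ is ordered, and we may relabel so that $p$ is nondecreasing and $a$ is nonincreasing. Set $a_{n+1}=0$ and $\lambda_k=(a_k-a_{k+1})S_k(p)$. Apply \eqref{eq:fg} to the increasing rearrangement of $q$ and sum by parts.
\end{proof}

\subsection{Counting Lorenz curves}
Permutation symmetry is known to shrink nets; see Rudelson \cite{R16} and Andoni et al.\ \cite{ANNRW17}, who approximate any symmetric norm using $n^{O(\delta^{-1}\log(1/\delta))}$ sorted vectors. We need a count of this kind with exponent $\delta^{-1/2}$. We deduce it from the one-dimensional case of Bronshtein's theorem \cite{B76}: the convex $2$-Lipschitz functions from $[0,2]$ to $[-6,6]$ can be split into $e^{C/\sqrt\delta}$ classes of uniform diameter at most $\delta/2$.

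\begin{lemma}\label{lem:entropy}
For $D\ge\log n$ and $0<\delta\le1$, the set $K_D$ can be split into at most $e^{CD/\sqrt\delta}$ sets of $\rho$-diameter at most $\delta$.
\end{lemma}

\begin{proof}
Take $p\in K_D$ in nondecreasing order and let $d=\lceil D/\log2\rceil$. The pair $(\lfloor\log_2S_k\rfloor,\lfloor\log_2p_k\rfloor)$ is nondecreasing in $k$ and lies in $[-d,0]^2$. Its level sets divide $\{1,\ldots,n\}$ into $m\le2d+1$ consecutive blocks. Let block $a$ have value $(j_a,l_a)$ and first index $k_a$, and put
\[
w_a=2^{j_a-l_a}\in\mathbb N,\qquad b_a=\lfloor k_a/w_a\rfloor .
\]
On this block $S_k$ stays in $[2^{j_a},2^{j_a+1})$ and has increments at least $2^{l_a}$. So the block has at most $w_a$ elements, and both the block and $k_{a+1}$ lie in $[b_aw_a,(b_a+2)w_a]$.

We count the lists $(j_a,l_a,b_a)_{a\le m}$. The pairs $(j_a,l_a)$ form a subset of a monotone lattice path, which leaves at most $2^{4d+1}$ possibilities. They determine $b_1$. Given $b_a$, the number of possible values of $b_{a+1}$ is at most $2w_a/w_{a+1}+2\le4\cdot2^{l_{a+1}-l_a}$. The product of these bounds is at most $4^m2^d$. Hence there are at most $e^{CD}$ lists.

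For each block put
\[
E_a^p(y)=\max_{k\text{ in block }a}\{S_k(p)+(y-k)p_k\}.
\]
By convexity $E^p_a(k)\le S_k(p)$ for all $1\le k\le n$, with equality on the block. The function $y\mapsto2^{-j_a}E_a^p(w_a(b_a+y))$ on $[0,2]$ is convex, $2$-Lipschitz and bounded by $6$. Record its Bronshtein class for each $a$. Together with the list, this gives at most $e^{CD/\sqrt\delta}$ records. If $p$ and $q$ have the same record and $k$ is in block $a$ of $p$, then
\[
S_k(q)\ge E_a^q(k)\ge S_k(p)-2^{j_a}\delta/2\ge e^{-\delta}S_k(p).
\]
Exchanging $p$ and $q$ gives $\rho(p,q)\le\delta$.
\end{proof}

\subsection{The initial distribution}
Apply Lemma \ref{lem:entropy} with $\delta/3$ and choose a point in each set. Classify the normalized symmetric generating functions by the values of $\log\Phi$ at these points, rounded down to multiples of $\delta/3$. Choose one function from each nonempty class. By Lemma \ref{lem:schur} we obtain a finite set $\mathcal N(D,\delta)$ such that
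\begin{equation}\label{eq:net}
\log|\mathcal N(D,\delta)|\le e^{CD/\sqrt\delta},\qquad
\min_{\Psi\in\mathcal N(D,\delta)}\ \sup_{K_D}|\log\Phi-\log\Psi|\le\delta
\end{equation}
for every normalized symmetric $\Phi$. Fix a Borel portfolio for each member of $\mathcal N(d,1/j)$, and let $\nu_{d,j}$ be the uniform distribution on these portfolios. With $d_0=\lceil\log n\rceil$, our initial distribution is
\begin{equation}\label{eq:prior}
\nu_0=\sum_{d\ge d_0}\sum_{j\ge1}\frac{d_0}{d(d+1)\,j(j+1)}\,\nu_{d,j}.
\end{equation}

\section{Pathwise regret bounds}\label{sec:path}
\subsection{Approximate portfolio vectors}
Uniformly close generating functions can generate very different portfolios. We measure this effect as follows.

\begin{definition}
Let $\partial_\delta\Phi(p)$ be the set of $w\in\overline\Delta_n$ such that
\[
w\cdot e^v\ge e^{-\delta}\,\frac{\Phi(pe^v)}{\Phi(p)}\qquad\text{whenever }\|v\|_\infty\le1 .
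\]
For symmetric $\Phi$, let $\omega_\delta(\Phi,p)\in[0,2]$ be the $\ell^1$-diameter of the set of $w\in\partial_\delta\Phi(p)$ that are ordered at $p$.
\end{definition}

The conditions are closed in $(p,w)$, so $\omega_\delta(\Phi,\cdot)$ is upper semicontinuous. If $p\in K_D$, then $pe^v$ is a multiple of a point of $K_{D+2}$. Hence, for $\delta'\ge0$,
\begin{equation}\label{eq:incl}
\sup_{K_{D+2}}|\log\Phi-\log\Psi|\le\delta\quad\Longrightarrow\quad
\partial_{\delta'}\Phi(p)\subset\partial_{\delta'+2\delta}\Psi(p)\ \text{ for }p\in K_D.
\end{equation}

\begin{lemma}\label{lem:dir}
Let $\pi$ be generated by $\Phi$. For $\|v\|_\infty\le1$ and $0<\eta\le1$ put
\[
\Gamma_\eta(p,v)=\big(\pi(pe^{-\eta v})-\pi(pe^{\eta v})\big)\cdot v+2\eta .
\]
Then $0\le\Gamma_\eta\le4$, and $|(w-w')\cdot v|\le\Gamma_\eta(p,v)+2\delta/\eta$ for all $w,w'\in\partial_\delta\Phi(p)$.
\end{lemma}

\begin{proof}
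Hoeffding's lemma gives $\log(w\cdot e^{\pm\eta v})\le\pm\eta\,w\cdot v+\eta^2/2$ for every $w\in\overline\Delta_n$. Combining this with the definition of $\partial_\delta\Phi(p)$, and with \eqref{eq:fg} at $pe^{\eta v}$, we get
\[
\eta\,w\cdot v+\frac{\eta^2}2+\delta\ \ge\ \log\frac{\Phi(pe^{\eta v})}{\Phi(p)}\ \ge\ \eta\,\pi(pe^{\eta v})\cdot v-\frac{\eta^2}2 .
\]
This and the same inequality for $-v$ confine $w\cdot v$ to an interval of length $\Gamma_\eta+2\delta/\eta$. Since $\pi(p)\in\partial_0\Phi(p)$, we have $\Gamma_\eta\ge0$.
\end{proof}

\subsection{An algorithm}
The explicit strategy uses the Lorenz curve as side information in the sense of \cite{CO96}. It clusters the observed curves greedily, as in \cite{HM07}, and applies the multiplicative update of \cite{HSSW98} to the small-stock indices within each cluster.

Fix $\delta\in(0,1]$ and keep a list of \emph{centers}, initially empty. Assign time $t$ to the first center within $\rho$-distance $\delta$ of $\mu(t)$. If there is none, make $\mu(t)$ a new center and assign $t$ to it. If $t$ is the $m$th time assigned to its center, hold $\widetilde\pi(t)=\sum_k\lambda_k(t)\iota_k(\mu(t))$, where $\lambda(t)\in\overline\Delta_n$ is given by
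\[
\lambda_k(t)\propto\exp\Big(\sqrt{\tfrac{8\log n}{m}}\sum_sg_k(s)\Big),\qquad
g_k(s)=\frac1{M^2}\,\frac{\iota_k(\mu(s))\cdot\mu(s+1)/\mu(s)}{\widetilde\pi(s)\cdot\mu(s+1)/\mu(s)} .
\]
The sum is over the earlier times assigned to the same center. Each period requires one sort, partial sums of $n$ terms, and at most $t$ comparisons of Lorenz curves. This takes $O(n\log n+nt)$ operations.

Under Assumption \ref{as:bound} we have $0\le g_k\le1$. The standard bound for exponential weights \cite[Theorem 2.3]{CBL06} then says that, over the first $m$ times assigned to a center,
\begin{equation}\label{eq:hedge}
\sum_s(\lambda-\lambda(s))\cdot g(s)\le2\sqrt{m\log n}\qquad\text{for every }\lambda\in\overline\Delta_n .
\end{equation}

\subsection{Regret of the two strategies}
\begin{proposition}\label{prop:path}
Let $0<\delta\le1$. Let $V$ be the value of Cover's portfolio with initial distribution \eqref{eq:prior}, or of the algorithm with parameter $\delta$. On every path satisfying Assumption \ref{as:bound}, and for every $\pi\in\RB$ with symmetric generating function $\Phi$,
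\[
\log\frac{V_\pi(T)}{V(T)}\le M^2\sum_{t<T}\omega_{2\delta}(\Phi,\mu(t))+M^2e^{CD/\sqrt\delta}\sqrt T .
\]
\end{proposition}

\begin{proof}
Normalize $\Phi$. The one-period log returns of two portfolio vectors $w,w'$ differ by at most $M^2\|w-w'\|_1$. Thus any ordered vector in $\partial_{2\delta}\Phi(\mu(t))$ loses at most $M^2\omega_{2\delta}(\Phi,\mu(t))$ against $\pi$ in period $t$.

For Cover's portfolio take $d=\lceil D\rceil+2$ and $j=\lceil1/\delta\rceil$. Let $\Psi\in\mathcal N(d,1/j)$ approximate $\Phi$, and let $\pi'$ be its portfolio. By Lemma \ref{lem:schur} and \eqref{eq:incl}, $\pi'(\mu(t))$ is such a vector. Moreover $\widehat V\ge\nu_0(\{\pi'\})V_{\pi'}$, and $-\log\nu_0(\{\pi'\})\le e^{CD/\sqrt\delta}$ by \eqref{eq:net}. This proves the bound for $\widehat V$.

For the algorithm, let $\lambda^c$ satisfy \eqref{eq:schur} at the center $c$. If $\rho(p,c)\le\delta$, the vector $w=\sum_k\lambda^c_k\iota_k(p)$ is ordered at $p$, and by \eqref{eq:index} and Lemma \ref{lem:schur},
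\[
w\cdot\frac qp\ge\sum_k\lambda_k^c\frac{S_k(q)}{S_k(p)}\ge e^{-\delta}\frac{\Phi(q)}{\Phi(c)}\ge e^{-2\delta}\frac{\Phi(q)}{\Phi(p)} .
\]
So $w\in\partial_{2\delta}\Phi(p)$. Take $p=\mu(t)$ for a time assigned to $c$. Since $\log y\le y-1$, the algorithm loses at most $M^2(\lambda^c-\lambda(t))\cdot g(t)$ against $w$. The centers are more than $\delta$ apart, so by Lemma \ref{lem:entropy} their number is $N\le e^{CD/\sqrt\delta}$. By \eqref{eq:hedge} and Cauchy--Schwarz, these losses total at most $2M^2\sqrt{NT\log n}$.
\end{proof}

From now on the algorithm uses
\begin{equation}\label{eq:delta}
\sqrt\delta=\min\{1,\ 4C_0D/\log T\},
\end{equation}
where $C_0$ is a large absolute constant. If $\delta=1$, the bounds of Theorems \ref{thm:upper} and \ref{thm:lip}(i) are trivial, because the regret per period is at most $2\log M$. Otherwise $e^{C_0D/\sqrt\delta}/\sqrt T=T^{-1/4}\le C/\log T$.

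\begin{proof}[Proof of Theorem \ref{thm:lip}(i)]
For $\pi\in\RB_L$ we have $\Gamma_\eta\le4L\eta$. Lemma \ref{lem:dir} with $\eta=\sqrt{\delta/L}$ gives $\omega_{2\delta}\le8\sqrt{L\delta}$. Now apply Proposition \ref{prop:path} with \eqref{eq:delta}.
\end{proof}

\section{Markets with idiosyncratic noise}\label{sec:noise}
\subsection{Stability of rank-based portfolios}
The following estimate holds for every symmetric generating function, however irregular.

\begin{proposition}\label{prop:stab}
Let $x_1,\ldots,x_n$ be independent, with densities $f_i$ of Fisher information at most $J$. Suppose that $p=e^x/\sum_ie^{x_i}\in K_D$ almost surely. Then for every symmetric generating function $\Phi$ and every $\delta>0$,
\[
\E\,\omega_\delta(\Phi,p)\le CD^{3/4}\big(\delta\sqrt{nJ}\big)^{1/12}.
\]
\end{proposition}

\begin{proof}
We test portfolios against smoothed indicators of the small stocks. These must be sharp enough to separate ranks, yet smooth enough that moving the stocks along them barely changes the law of $x$.

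\emph{Step 1: a change of scale.}
By independence, the supports of $f_i$ and $f_j$ consist of points at most $D$ apart when $i\ne j$. After a common translation we may therefore assume that all supports lie in $[0,2D]$. Define
\[
\Lambda=\sum_if_i,\qquad F(y)=1+\int_{-\infty}^ye^{z-y}\Lambda(z)\,dz,\qquad u(y)=2y+\log F(y).
\]
Then $F'=\Lambda-F+1$ and $u'=1+(\Lambda+1)/F$. In particular
\begin{equation}\label{eq:u}
\max\{1,\ \Lambda/F,\ |(\log F)'|\}\le u'\le2+\Lambda/F,\qquad u(0)=0,\quad u(2D)\le6D .
\end{equation}
By Cauchy--Schwarz, $\int_{\{\Lambda>0\}}\Lambda'^2/\Lambda\le nJ$. Also $\int\Lambda=n$. Let $Q=\int\Lambda^3/F^2$, which is finite. Integrating
\[
\Big(\frac{\Lambda^2}F\Big)'+\frac{\Lambda^3}{F^2}\le\frac{2\Lambda|\Lambda'|}F+\frac{\Lambda^2}F
\]
and using Cauchy--Schwarz on the right gives, for every $y$,
\[
\frac{\Lambda(y)^2}{F(y)}+\int_{-\infty}^y\frac{\Lambda^3}{F^2}\le3\sqrt{nJQ}.
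\]
Hence $Q\le9nJ$ and $\Lambda^2/F\le9nJ$. Since $F\ge1$, \eqref{eq:u} yields
\begin{equation}\label{eq:hardy}
\|u'\|_\infty\le5\sqrt{nJ},\qquad\Big(\int u'^2\Lambda\Big)^{1/2}\le5\sqrt{nJ}.
\end{equation}

Fix $h,\eta\in(0,1]$ and put $y_a=u^{-1}(ah)$. The intervals $[y_a,y_{a+1})$ with integers $0\le a\le6D/h$ cover $[0,2D]$. For these $a$ let
\[
g_a(y)=\min\{1,(a+2-u(y)/h)_+\}.
\]
This function equals $1$ for $y\le y_{a+1}$, vanishes for $y\ge y_{a+2}$, and satisfies $|g_a'|\le u'/h$.

\emph{Step 2: moving the stocks.}
Let $\pi$ be a Borel map generated by $\Phi$. Put $\Gamma_a=\Gamma_\eta(p,g_a(x))$ and $\kappa=5\eta\sqrt{nJ}/h$. We claim that
\begin{equation}\label{eq:gamma}
\E\,\Gamma_a\le8\kappa .
\end{equation}
Since $\Gamma_a\le4$, we may assume $\kappa\le1/2$. By \eqref{eq:hardy} we have $\eta\|g_a'\|_\infty\le\kappa$. Let $x^\pm=x\pm\eta g_a(x)$ and $H(x)=\pi(e^x)\cdot g_a(x)\in[0,1]$. Then
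\[
|\pi(e^{x^\pm})\cdot g_a(x)-H(x^\pm)|\le\kappa .
\]
By Lemma \ref{lem:tv} in the Appendix and \eqref{eq:hardy}, the laws of $x^\pm$ and $x$ are within $2\kappa$ in total variation. So $|\E H(x^\pm)-\E H(x)|\le2\kappa$, and $\E\Gamma_a\le6\kappa+2\eta\le8\kappa$.

\emph{Step 3: the stocks are not crowded.}
Define
\[
N_a=\#\{i:y_a\le x_i<y_{a+2}\},\qquad Y_a=\sum_{i:\,x_i<y_a}e^{x_i-y_a},\qquad B=\max_a\frac{(N_a-1)_+}{1+Y_a}.
\]
We have $\E Y_a=F(y_a)-1$. By \eqref{eq:u},
\[
\E N_a\le\int_{y_a}^{y_{a+2}}Fu'\le2e^2hF(y_a).
\]
A sum $Y$ of independent $[0,1]$-valued variables satisfies $\PP(Y\le\E Y/2)\le e^{-\E Y/8}$, and hence $\E(1+Y)^{-2}\le C(1+\E Y)^{-2}$. If $x_i$ and $x_j$ both lie in $[y_a,y_{a+2})$, then $Y_a$ equals the corresponding sum $Y_a^{ij}$ over the other stocks. This sum is independent of $(x_i,x_j)$, and $1+\E Y^{ij}_a\ge\max\{1,F(y_a)-2\}\ge F(y_a)/3$. Summing over $i\ne j$ gives
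\[
\E\,\frac{N_a(N_a-1)}{(1+Y_a)^2}\le C\,\frac{(\E N_a)^2}{F(y_a)^2}\le Ch^2 .
\]
Summing over $a$ gives $\E B^2\le CDh$.

\emph{Step 4: recovering the weights.}
Almost surely there are no ties. Relabel the stocks so that $x_1<\cdots<x_n$. If $w$ is ordered at $p$, then $1\ge\sum_{i\le j}w_i\ge(w_j/p_j)S_j(p)$, so $w_j\le p_j/S_j(p)$.

Given $k$, choose $a$ with $x_k\in[y_a,y_{a+1})$. At most $N_a-1$ indices $j>k$ have $g_a(x_j)>0$. Since $y_{a+2}-y_a\le2$, each of them satisfies $w_j\le p_j/S_k(p)\le e^2/(1+Y_a)$. Therefore
\[
0\le w\cdot g_a(x)-\sum_{i\le k}w_i\le e^2B .
\]
By Lemma \ref{lem:dir}, any two ordered $w,w'\in\partial_\delta\Phi(p)$ satisfy
\[
\max_k\Big|\sum_{i\le k}(w_i-w_i')\Big|\le\beta:=\sum_a\Gamma_a+\frac{2\delta}\eta+e^2B .
\]
Lemma \ref{lem:interp} in the Appendix then gives $\omega_\delta(\Phi,p)\le2\sqrt{(1+D)\beta}$. By \eqref{eq:gamma} and Step 3,
\[
\E\beta\le C\Big(\frac{D\eta\sqrt{nJ}}{h^2}+\frac\delta\eta+\sqrt{Dh}\Big).
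\]
Let $s=(\delta\sqrt{nJ})^{1/6}$. We may assume $s\le1$, since $\omega_\delta\le2$. Taking $h=s^2$ and $\eta=s^5/\sqrt{DnJ}$ gives $\E\beta\le Cs\sqrt D$. Jensen's inequality completes the proof.
\end{proof}

\subsection{Upper bounds}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\mathcal N=\mathcal N(D+2,\delta)$. By \eqref{eq:incl}, for every normalized symmetric $\Phi$ there is $\Psi\in\mathcal N$ with $\omega_{2\delta}(\Phi,\cdot)\le\omega_{4\delta}(\Psi,\cdot)$ on $K_D$. Apply Proposition \ref{prop:stab} conditionally on $\mathcal G_t$. It shows that $\omega_{4\delta}(\Psi,\mu(t))\in[0,2]$ has conditional mean, given the past, at most
\[
\epsilon_1=CD^{3/4}(\delta\sqrt{nJ})^{1/12}.
\]
The Azuma--Hoeffding bound for a maximum of finitely many martingales gives
\[
\E\max_{\Psi\in\mathcal N}\sum_{t<T}\omega_{4\delta}(\Psi,\mu(t))\le\epsilon_1T+\sqrt{2T\log|\mathcal N|}.
\]
By Proposition \ref{prop:path} and \eqref{eq:net}, the expected regret per period of either strategy is at most $M^2(\epsilon_1+e^{C_0D/\sqrt\delta}/\sqrt T)$. The choice \eqref{eq:delta} yields \eqref{eq:upper}.
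\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
For $\RB$ use \eqref{eq:upper}. For $\FG$ take $\delta=n^{-3}$. By \eqref{eq:lipPhi} and a grid in logarithmic coordinates, the logarithms of all normalized generating functions have a $\delta$-net $\mathcal N$ on $K_{D+2}$ with $\log|\mathcal N|\le(CD/\delta)^{n+1}$.

Apply Lemma \ref{lem:dir} to each coordinate vector $v$, with $\eta=\sqrt\delta$. Translating one coordinate by $2\eta$ changes its law by at most $\eta\sqrt J$ in total variation, so $\E\Gamma_\eta(p,v)\le3\eta\sqrt J$. Summing over coordinates, the whole set $\partial_{4\delta}\Psi(\mu(t))$ has conditional expected $\ell^1$-diameter at most $11n\sqrt{J\delta}$.

Now use Cover's portfolio with the uniform distribution on the net, and repeat the arguments above with this diameter in place of $\omega$. The expected regret per period is at most $11M^2\sqrt{J/n}+M^2e^{C_An\log n}/\sqrt T$, where $C_A$ depends only on $A$.
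\end{proof}

When the labels of the stocks carry no information, the rank-based horizon suffices against every fixed functionally generated portfolio.

\begin{corollary}
In Theorem \ref{thm:upper}, suppose that the law of the market is invariant under relabeling. Then \eqref{eq:upper} holds with $V^*_{\RB}$ replaced by $V_\pi$, for each Borel $\pi\in\FG$.
\end{corollary}

\begin{proof}
Let $\bar\pi$ be the average of the $n!$ relabeled versions of $\pi$. By \eqref{eq:fg} and the AM--GM inequality it is generated by the geometric mean of their generating functions, so $\bar\pi\in\RB$. Concavity of the logarithm gives $\E\log V_{\bar\pi}(T)\ge\E\log V_\pi(T)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
The return of the market cancels in the regret, so we now compute with ordinary log returns. Put $\theta=\frac18\min\{1,\log M\}$ and $\ell(b,y)=\log(1-b+be^y)$. This is the log return from holding weight $b$ in stocks with log return $y$ while the others stay put. Direct calculation gives
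\begin{equation}\label{eq:coin}
\ell(b,\theta)+\ell(b,-\theta)\le\ell(\tfrac12,\theta)+\ell(\tfrac12,-\theta)\le\theta^2/4,\qquad0\le b\le1 .
\end{equation}
Throughout this section $n\to\infty$ with the other parameters fixed.

\subsection{An i.i.d.\ market}
\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
\emph{Step 1: the market.}
Let $\sigma\in(0,\theta/5)$ be a small constant, chosen at the end. Put
\[
r=\sqrt{12/\sigma}\;n^{-1/4},\qquad k=\lfloor\sigma/(9er)\rfloor,\qquad m=\lfloor n/2\rfloor ,
\]
so that $k$ is of order $n^{1/4}$. Let $\zeta(t)$ be uniform on $\{-\theta,0,\theta\}$ and let $\xi_i(t)$ have density $\frac{15}{16\sigma}(1-y^2/\sigma^2)_+^2$, all independent. Set
\[
X_i(t)=\begin{cases}
\sigma^2e^{\zeta(t)+\xi_i(t)},&i\le k,\\
\sigma e^{\zeta(t)+\xi_i(t)},&k<i\le m,\\
e^{\xi_i(t)},&i>m .
\end{cases}
\]
The three groups never overlap in size. For large $n$, Assumption \ref{as:bound} holds with $D=A\log n$, and Assumption \ref{as:noise} holds with $J_0=10/\sigma^2$.

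Let $y_t=\zeta(t+1)-\zeta(t)$. A portfolio with weight $b$ in the first $m$ stocks has log return within $2\sigma$ of $\ell(b,y_t)\le y_t^+$. When $\zeta(t)=0$ the sign of $y_t$ cannot be predicted. By \eqref{eq:coin}, the expected log return of any strategy in period $t$ is therefore at most
\begin{equation}\label{eq:learner}
\E y_t^+-\tfrac19(\theta-\theta^2/4)+2\sigma\le\E y_t^+-\theta/10+2\sigma .
\end{equation}

\emph{Step 2: a nearly constant index.}
Let $U=e^{-\zeta(t)}\sum_{i\le m}X_i(t)$ and $U'=\sum_{i>m}X_i(t)$, and put
\[
s_*=\frac{\E U}{\E U+\E U'},\qquad z_t=\log\frac{S_m(\mu(t))}{s_*}.
\]
Then $z_t$ has the same sign as $\zeta(t)+\log(U/\E U)-\log(U'/\E U')$ and is no larger in absolute value. Each of the two logarithms is bounded by $2\sigma$, so $z_t$ has the sign of $\zeta(t)$ when $\zeta(t)\neq0$. The variables $U/\E U$ and $U'/\E U'$ have variance at most $C\sigma^2/n$. Chebyshev's inequality gives
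\begin{equation}\label{eq:cheb}
\PP\big(\zeta(t)=0,\ |z_t|>3n^{-1/2}\big)\le C\sigma^2 .
\end{equation}
With hindsight, define
\[
\chi_t=\begin{cases}1_{\{y_t>0\}},&|z_t|\le3n^{-1/2},\\ 1_{\{z_t<0\}},&\text{otherwise.}\end{cases}
\]
Outside the event in \eqref{eq:cheb} we have $\chi_ty_t=y_t^+$. We shall find a portfolio that holds weight close to $\chi_t$ in the first $m$ stocks at every time $t<T$.

\emph{Step 3: telling the dates apart.}
For $\RB$, let $k'=k$ and let $Z_j(p)$ be the $j$th smallest coordinate of $p$. For $\FG$, let $k'=n-m$ and $Z_j(p)=p_{m+j}$. In both cases $1\le j\le k'$. Let $G(p)$ be the geometric mean of the $Z_j(p)$, and put
\[
P_t(p)=\frac{G(\mu(t))}{k'}\sum_{j=1}^{k'}\frac{Z_j(p)}{Z_j(\mu(t))}.
\]
For $\FG$ this function is linear. For $\RB$ its coefficients decrease in $j$, so it is a nonnegative combination of $S_1,\ldots,S_k$, hence symmetric and concave.

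Fix $s\ne t$. Let $d_j=\log(Z_j(\mu(t))/Z_j(\mu(s)))$, let $\bar d$ be their mean, and let $v_{st}=\frac1{k'}\sum_j(d_j-\bar d)^2$. Since $|d_j-\bar d|\le4\sigma$ and $e^y\ge1+y+y^2/3$ on $[-1,1]$,
\begin{equation}\label{eq:gap}
\log\frac{P_s(\mu(t))}{P_t(\mu(t))}=\log\Big(\frac1{k'}\sum_je^{d_j-\bar d}\Big)\ge\frac{v_{st}}4 .
\end{equation}
Up to a constant vector, $d=\xi^*(t)-\xi^*(s)$. Here $\xi^*$ is the noise vector of the $k'$ stocks concerned, sorted in the case of $\RB$. Its density is at most $k!\,\sigma^{-k}$ for $\RB$ and $\sigma^{-k'}$ for $\FG$.

If $v_{st}<r^2$, then $\xi^*(t)$ lies within Euclidean distance $2r\sqrt{k'}$ of $\xi^*(s)+(a,\ldots,a)$ for some $a\in r\mathbb Z\cap[-2\sigma,2\sigma]$. There are at most $1/r$ such balls, each of volume at most $(9r)^{k'}$. Hence
\[
\PP(v_{st}<r^2)\le\begin{cases}r^{-1}(9rk/\sigma)^k\le r^{-1}e^{-k}&\text{for }\RB,\\ r^{-1}(9r/\sigma)^{n/2}&\text{for }\FG.\end{cases}
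\]
Let $T\le e^{k/4}$ for $\RB$ and $T\le n^{n/20}$ for $\FG$. By a union bound, the event $\Omega_T$ that $v_{st}\ge r^2$ for all distinct $s,t<T$ has probability $1-o(1)$.

\emph{Step 4: the portfolio.}
On $\Omega_T$ define functions on $\Delta_n$ by
\[
\Phi_t=P_t^{\,\sigma}\,(S_m/s_*)^{(1-\sigma)\chi_t},\qquad\Phi=\min_{t<T}\Phi_t .
\]
Geometric means and minima preserve concavity. So $\Phi$ is a generating function, and it is symmetric in the case of $\RB$. By \eqref{eq:gap} and the definitions of $r$ and $\chi_t$,
\[
\log\frac{\Phi_s(\mu(t))}{\Phi_t(\mu(t))}\ge3n^{-1/2}+(1-\sigma)(\chi_s-\chi_t)z_t\ge0,\qquad s\ne t .
\]
Thus $\Phi(\mu(t))=\Phi_t(\mu(t))$. Let $\bar w$ be the equal-weighted portfolio of the $k'$ stocks of Step 3. Then $\bar w\cdot q/\mu(t)\ge P_t(q)/P_t(\mu(t))$, with equality for $\FG$ and by the rearrangement inequality for $\RB$. Put
\[
w_t=\sigma\bar w+(1-\sigma)\big(\chi_t\,\iota_m(\mu(t))+(1-\chi_t)\mu(t)\big).
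\]
By \eqref{eq:index} and the AM--GM inequality,
\[
w_t\cdot\frac q{\mu(t)}\ge\frac{\Phi_t(q)}{\Phi_t(\mu(t))}\ge\frac{\Phi(q)}{\Phi(\mu(t))},\qquad q\in\Delta_n .
\]
The points $\mu(t)$ are distinct, so $\Phi$ generates a map with $\pi(\mu(t))=w_t$ for all $t<T$.

Since $S_m(\mu(t))\le C\sigma$, this map holds weight $\chi_t+O(\sigma)$ in the first $m$ stocks, and its log return is $\chi_ty_t+O(\sigma)$. Outside $\Omega_T$ we compare with the market portfolio, whose log return is at least $y_t^+-1$. By \eqref{eq:learner} and \eqref{eq:cheb}, every strategy has expected regret per period at least $\theta/10-C\sigma-o(1)$. Choose $\sigma$ with $C\sigma\le\theta/40$, and take $\epsilon_0=\theta/20$.
\end{proof}

\subsection{Portfolios with bounded turnover}
Here the competing portfolio must be smooth. We use coordinates $x=\log X$, and write $\bar x=\frac1n\sum_ix_i$ and $|v|^2=\frac1n\sum_iv_i^2$. Call a $C^1$ function $\varphi(x)=\log\Phi(e^x)$ \emph{$L$-admissible} if $\Phi$ is a symmetric generating function whose portfolio $\nabla\varphi$ is in $\RB_L$. For example, $\log\sum_ie^{x_i}$ and $-\log\sum_ie^{-x_i}$ are $1$-admissible.

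\begin{lemma}\label{lem:adm}
\textup{(i)} Let $U$ be a symmetric $C^2$ function of $x-\bar x$ with $|\partial_iU|\le1/(2n)$ and $|\nabla^2U[v,v]|\le|v|^2/2$. Then $\bar x+U$ is $1$-admissible.

\textup{(ii)} Let $\varphi_1,\varphi_2$ be $L$-admissible, with $\|\nabla\varphi_1-\nabla\varphi_2\|_1\le a$ everywhere. Then
\[
\varphi_1\wedge_\gamma\varphi_2:=\frac1{2\gamma}\int_{-\gamma}^\gamma\min\{\varphi_1+y,\varphi_2\}\,dy
\]
is $(L+a^2/(2\gamma))$-admissible. It is within $\gamma$ of $\min\{\varphi_1,\varphi_2\}$, and equals this minimum where $|\varphi_1-\varphi_2|\ge\gamma$.
\end{lemma}

\begin{proof}
(i) The gradient $\pi$ of $\bar x+U$ sums to one and has entries at least $1/(2n)$. The second derivative of $\Phi$ at $e^x$ in the direction $ve^x$ is $\Phi$ times $\nabla^2U[v,v]-\sum_i\pi_i(v_i-\pi\cdot v)^2$. This is nonpositive, because $\nabla^2U[v,v]$ is unchanged when $\pi\cdot v$ is subtracted from every $v_i$. The Hessian bound also gives the turnover bound.

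(ii) Minima and geometric means preserve concavity and homogeneity. The gradient is $b\nabla\varphi_1+(1-b)\nabla\varphi_2$, where $b$ is $(\varphi_2-\varphi_1+\gamma)/(2\gamma)$ truncated to $[0,1]$. The function $b$ is $a/(2\gamma)$-Lipschitz for $\|\cdot\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}(ii)]
The upper bound follows from part (i). For the lower bound put
\[
\alpha=20\epsilon/\theta,\qquad r=C_1\alpha/\sqrt L,\qquad R=\tfrac15(A-1)\log n,\qquad m=2\lfloor R/(8r)\rfloor ,
\]
where $C_1$ is a large absolute constant. By the choice of $\epsilon_0$ and $L_0$ we may assume that $\alpha$ is as small as we wish and that $r\le\alpha\theta/32$.

\emph{Step 1: the paths.}
Split the first $\lfloor n/2\rfloor$ stocks into $m$ clusters of size $n/(2m)+O(1)$. Put $y_a=-R-4ra$ for $1\le a\le m$, and $y^*=R+2r(m+1)$. For $b\in\{-1,1\}^m$ with zero sum, let $x^{b,\zeta}$ place cluster $a$ at $y_a+rb_a+\zeta$ and the remaining stocks at $y^*$. Its mean is $\zeta/2+o(1)$, uniformly in $b$.

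There are at least $2^m/(m+1)$ such vectors $b$, and a Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. So we can choose $b^0,\ldots,b^{N-1}$ with $N\ge e^{m/10}$, any two of which differ in at least $m/4$ places. Given signs $\chi_0,\ldots,\chi_{N-1}$, define
\[
x(2j)=x^{b^j,0},\qquad x(2j+1)=x^{b^j,\chi_j\theta},\qquad x(2N)=x(0).
\]
For large $n$ this path satisfies Assumption \ref{as:bound}.

\emph{Step 2: a smooth function that stores the signs.}
Fix a smooth $\phi\ge0$ with compact support in $(-1,1)$ and $\phi=1$ near $0$. Fix a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. Define
\begin{gather*}
O_{a,\pm}(x)=\frac{2m}n\sum_i\phi\Big(\frac{x_i-\bar x-y_a\mp r}r\Big),\\
Q_j=\frac1m\sum_ab^j_a\big(\psi(O_{a,+})-\psi(O_{a,-})\big),\qquad H=\sum_j\chi_j\,\psi(4Q_j-3).
\end{gather*}
For $j\ne j'$ we have $Q_j+Q_{j'}\le3/2$, so the terms of $H$ have disjoint supports. Also $Q_j(x(2j))=1$, so $H=\chi_j$ near $x(2j)$. We claim that, everywhere,
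\begin{equation}\label{eq:H}
|\partial_iH|\le\frac C{nr},\qquad|\nabla^2H[v,v]|\le\frac{C|v|^2}{r^2}.
\end{equation}
By the chain rule it suffices to check these bounds for $Q_j$, and we may omit the centering by $\bar x$. The $2m$ bumps have disjoint supports. This gives the gradient bound and controls the terms $\psi'\,\nabla^2O$. Where $\psi''(O)\ne0$ we have $O\le1$. There, the inequality $\phi'^2\le C\phi$ and Cauchy--Schwarz give
\[
(\nabla O\cdot v)^2\le\frac{Cm}{nr^2}\sum_iv_i^2,
\]
with the sum over the stocks in the support of that bump. Summing over bumps proves \eqref{eq:H}.

\emph{Step 3: the portfolio.}
Fix a smooth $g$ with $g(y)=|y|$ for $|y|\ge1$, and put $z(x)=\frac1n\sum_ig(x_i-\bar x)-y^*$. Then $z(x^{b,\zeta})=-\zeta/2+o(1)$. Let $\gamma=c_0r^2$, with $c_0$ a small absolute constant. By \eqref{eq:H} and Lemma \ref{lem:adm}(i), the functions
\[
\varphi_\pm=\bar x\mp(\alpha z+\gamma H)
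\]
are $1$-admissible, and their gradients differ by at most $C\alpha$ in $\ell^1$. So $\varphi_0=\varphi_+\wedge_\gamma\varphi_-$ is $(1+C\alpha^2/r^2)$-admissible. At $x(2j)$ we have $\varphi_+-\varphi_-=-2\gamma\chi_j+o(1)$. There $\nabla\varphi_0=\nabla\varphi_{\chi_j}$, which holds weight $\frac12(1+\chi_j\alpha)+o(1)$ in the clusters.

Let $\varphi_1$ and $\varphi_2$ be $\log\sum_ie^{x_i}$ and $-\log\sum_ie^{-x_i}$, shifted by constants so that both equal $\theta/4$ at $x(0)$. Along the path they hold weights $o(1)$ and $1-o(1)$ in the clusters. Set
\[
\varphi=(\varphi_1\wedge_{\theta/16}\varphi_2)\wedge_{\theta/16}\varphi_0 .
\]
It is admissible with constant $C\alpha^2/r^2+C/\theta$, which is at most $L$ when $C_1$ and $L_0$ are large. At $x^{b,\zeta}$, up to errors $O(\alpha\theta)+o(1)$,
\[
(\varphi_0,\varphi_1,\varphi_2)=(\zeta/2,\ \theta/4,\ \theta/4+\zeta).
\]
So $\varphi$ coincides locally with $\varphi_0$, $\varphi_1$ or $\varphi_2$ according as $\zeta=0$, $\theta$ or $-\theta$.

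\emph{Step 4: the regret.}
Let the signs be independent and uniform. At time $2j$ a strategy has no information about $\chi_j$. By \eqref{eq:coin}, its expected loss against $\nabla\varphi$ in that period is at least
\[
\E\big[\ell(\tfrac{1+\chi_j\alpha}2,\chi_j\theta)-\ell(\tfrac12,\chi_j\theta)\big]-o(1)
=\log\big(1+\alpha\tanh\tfrac\theta2\big)-o(1)\ge\frac{\alpha\theta}4-o(1).
\]
In the next period, the log return of $\nabla\varphi$ is within $4r+o(1)$ of that of the best stock. Hence, for some choice of signs, the regret at $T=2N$ is at least $N(\alpha\theta/8-o(1))>\epsilon T$. Thus $\log\tau^{\rm path}_\epsilon(\RB_L)\ge m/10$, and $m$ is of order $\epsilon^{-1}\sqrt L\log n$.
\end{proof}

\section{Conclusion and further problems}
We have found three regimes for the time needed to match the best functionally generated portfolio. Its logarithm is of order $n\log n$ for the full family, $n^{1/4+o(1)}$ for the rank-based family, and $\log n$ when turnover is bounded as well. Rank symmetry thus gives the improvement that Wong anticipated, but it does not by itself give a polynomial horizon.

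These are worst-case results without transaction costs, and the upper bounds are far too large for practical use. The polynomial time strategy is also different from the mixture \eqref{eq:cover}, which we do not know how to evaluate efficiently. A gap of a power of $\log n$ remains in \eqref{eq:mainRB}.

\begin{problem}
Find the exact order of $\log\tau_\epsilon(\RB)$, including its dependence on $J$ and $\epsilon$.
\end{problem}

The portfolio in the lower bound of Theorem \ref{thm:main} depends on the realized noise, as Cover's benchmark allows. A weaker benchmark may be easier to match.

\begin{problem}
Replace $\E\log V^*_{\RB}(T)$ by $\sup_{\pi}\E\log V_\pi(T)$, with the supremum over Borel maps in $\RB$. Is the exponent then smaller than $1/4$?
\end{problem}

\appendix
\section{}
We prove the two elementary estimates used in Proposition \ref{prop:stab}.

\begin{lemma}\label{lem:tv}
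Let $x$ have independent coordinates with densities $f_i$ of Fisher information at most $J$. Let $g$ be Lipschitz, with $|g|\le1$ and $\eta\|g'\|_\infty\le1/2$. Then the total variation distance between the laws of $x$ and $x+\eta g(x)$ is at most
\[
\eta\sqrt{nJ}+\eta\Big(\int g'^2\sum_if_i\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $0\le s\le1$ the map $\Xi_s(y)=y+s\eta g(y)$ is a bijection with derivative in $[\frac12,\frac32]$. The distance in question equals that between the laws of $x$ and $\Xi_1^{-1}(x)$. The coordinates of the latter have densities $\tilde f_i=(f_i\circ\Xi_1)\Xi_1'$. With $\phi_i=\sqrt{f_i}$,
\[
\|\phi_i\circ\Xi_1-\phi_i\|_2\le\eta\int_0^1\|\phi_i'\circ\Xi_s\|_2\,ds\le\eta\sqrt{J/2}.
\]
Since $|\sqrt{\Xi_1'}-1|\le\eta|g'|$, we get $\|\tilde f_i^{1/2}-\phi_i\|_2\le\eta\sqrt J+\eta\|g'\phi_i\|_2$. The total variation distance between the product laws is at most $(\sum_i\|\tilde f_i^{1/2}-\phi_i\|_2^2)^{1/2}$, by subadditivity of the squared Hellinger distance. Minkowski's inequality finishes the proof.
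\end{proof}

\begin{lemma}\label{lem:interp}
Let $p\in K_D$ with $p_1<\cdots<p_n$, and let $w,w'$ be ordered at $p$. If $U_k=\sum_{i\le k}(w_i-w'_i)$ satisfies $|U_k|\le\beta$ for all $k$, then $\|w-w'\|_1\le2\sqrt{(1+D)\beta}$.
\end{lemma}

\begin{proof}
Put $d_k=(w_k-w_k')/p_k$ and $d_{n+1}=p_{n+1}=0$. The sequence $a_k=w_k/p_k$, extended by $a_{n+1}=0$, is nonincreasing and satisfies $\sum_kS_k(a_k-a_{k+1})=1$. The same holds for $w'$. Hence $\sum_kS_k|d_k-d_{k+1}|\le2$. Also $\sum_kp_k|d_k|\le2$. Summation by parts gives
\[
\sum_kS_kp_kd_k^2=\sum_kU_k\big(S_k(d_k-d_{k+1})-p_{k+1}d_{k+1}\big)\le4\beta .
\]
Finally $\sum_kp_k/S_k\le1+\log(1/S_1)\le1+D$. Apply Cauchy--Schwarz to $\sum_kp_k|d_k|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACLP23} A.~L. Allan, C.~Cuchiero, C.~Liu and D.~J. Pr\"omel. Model-free portfolio theory: a rough path approach. \emph{Math. Finance} 33, 2023.

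\bibitem{ANNRW17} A.~Andoni, H.~L. Nguyen, A.~Nikolov, I.~Razenshteyn and E.~Waingarten. Approximate near neighbors for general symmetric norms. \emph{Proc. STOC}, 2017.

\bibitem{BRK23} A.~Bhatt, J.~J. Ryu and Y.-H. Kim. On universal portfolios with continuous side information. \emph{Proc. AISTATS}, 2023.

\bibitem{B76} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 1976.

\bibitem{CW22} S.~Campbell and T.-K.~L. Wong. Functional portfolio optimization in stochastic portfolio theory. \emph{SIAM J. Financial Math.} 13, 2022.

\bibitem{CBL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{C91} T.~M. Cover. Universal portfolios. \emph{Math. Finance} 1, 1991.

\bibitem{CO96} T.~M. Cover and E.~Ordentlich. Universal portfolios with side information. \emph{IEEE Trans. Inform. Theory} 42, 1996.

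\bibitem{CSW19} C.~Cuchiero, W.~Schachermayer and T.-K.~L. Wong. Cover's universal portfolio, stochastic portfolio theory, and the num\'eraire portfolio. \emph{Math. Finance} 29, 2019.

\bibitem{F02} E.~R. Fernholz. \emph{Stochastic Portfolio Theory}. Springer, 2002.

\bibitem{HM07} E.~Hazan and N.~Megiddo. Online learning with prior knowledge. \emph{Proc. COLT}, 2007.

\bibitem{HSSW98} D.~P. Helmbold, R.~E. Schapire, Y.~Singer and M.~K. Warmuth. On-line portfolio selection using multiplicative updates. \emph{Math. Finance} 8, 1998.

\bibitem{PW16} S.~Pal and T.-K.~L. Wong. The geometry of relative arbitrage. \emph{Math. Financ. Econ.} 10, 2016.

\bibitem{R16} M.~Rudelson. On the complexity of the set of unconditional convex bodies. \emph{Discrete Comput. Geom.} 55, 2016.

\bibitem{W15} T.-K.~L. Wong. Universal portfolios in stochastic portfolio theory. arXiv:1510.02808, 2015.

\end{thebibliography}

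\end{document}
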